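\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Global boundary sampled-data stabilization for parabolic equations: an obstruction, and the sharp threshold on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far local boundary stabilization of semilinear heat equations with an arbitrary sampling period $T$ can be made global. The nonlinearity is $\alpha y\log^p(e+|y|)$, with $\alpha>0$ and $0<p\le1$, plus a term of at most linear growth, so no solution blows up. On $(0,L)$, with a Dirichlet control at one end, we prove that an equilibrium is globally stabilizable by a (possibly nonlinear and discontinuous) sampled-data feedback if and only if $p<2/3$, or $p=2/3$ and $T<9\sqrt3\,\pi/(2L\alpha^{3/2})$. For $2/3<p<1$ we find, on the interval, the exact asymptotics as $T\to0$ of the logarithm of the largest stabilizable radius. The obstruction holds on every smooth bounded domain for any finite number of bounded actuators: if $p>2/3$, or if $p=2/3$ and $T$ is large, there are initial states whose solutions tend to infinity under every sampled-data control.
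\end{abstract}

\noindent{\bf Keywords:} Semilinear parabolic equations; sampled-data control; global boundary stabilization; critical sampling period

\section{Introduction}

The purpose of this paper is to find out when a boundary control that is updated only at equally spaced instants can stabilize, from all initial states, an equilibrium $y_e$ of
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t=\Delta y+f(x,y)&\text{in }(0,\infty)\times\Omega,\\
y=u\ \text{ on }(0,\infty)\times\Gamma_1,&y=0\ \text{ on }(0,\infty)\times\Gamma_2,\\
y(0)=y_0&\text{in }\Omega .
\end{array}\right.
\end{equation}
Here $\Omega\subset\mathbb R^d$ is a smooth bounded domain whose boundary is divided into the parts $\Gamma_1$ and $\Gamma_2$. An equilibrium is a function $y_e\in C^2(\bar\Omega)$ which vanishes on $\Gamma_2$ and solves $\Delta y_e+f(x,y_e)=0$. A sampled-data control with period $T>0$ is one of the form
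\begin{equation}\label{zoh}
u(t)=u_k\quad\text{for }kT\le t<(k+1)T,\qquad k=0,1,2,\dots
\end{equation}

Explicit finite-dimensional boundary feedbacks for (\ref{eq}) were constructed in continuous time by Barbu \cite{Ba} and Munteanu \cite{Mu}. Karafyllis and Krstic \cite{KK} showed that boundary feedbacks for linear one-dimensional equations tolerate fast sampling. Globally Lipschitz nonlinearities are treated, again for small periods, in \cite{SF,KM}. Arbitrary periods are allowed in \cite{LLW}, for linear heat equations with distributed control. Our starting point is the work of H.~Liu \cite{Liu}. It gives, for every $T>0$, a finite-dimensional feedback of the form (\ref{zoh}) that stabilizes $y_e$ locally, for a class of nonlinearities of polynomial growth.

Without sampling, global results are available for nonlinearities of size $|y|\log^p|y|$. Fern\'andez-Cara and Zuazua \cite{FZ} proved global controllability to trajectories for $p<3/2$. Results beyond $3/2$ for particular nonlinearities are in \cite{LB} and in the recent preprints \cite{N1,N2}. These works use distributed controls, from which a boundary control on an interval is obtained by enlarging the interval. One might therefore expect the theorem of \cite{Liu} to have a global version at least for $p\le1$, where solutions do not even blow up.

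We show that this is false, and we locate the exact threshold on an interval. Suppose that, for some $\alpha>0$ and $0<p\le1$,
$$
(H_{p,\alpha})\qquad |f(x,y)-\alpha y\log^p(e+|y|)|\le C(1+|y|).
$$
There are three results.

First, let the values $u_k$ lie in any fixed finite-dimensional subspace of $L^\infty(\Gamma_1)$, as they do in \cite{Liu}. If $p>2/3$, then for every $T>0$ there are initial states from which the solution grows at least like $e^{ct^3}$, whatever the control. The same holds for $p=2/3$ when $T$ exceeds a bound that does not depend on the actuators. This is true in every dimension (Theorem \ref{thA}).

Second, on $(0,L)$ with control at one end, $y_e$ is globally stabilizable if and only if
\begin{equation}\label{thr}
p<\frac23,\qquad\text{or}\qquad p=\frac23\ \text{ and }\ T<\frac{9\sqrt3\,\pi}{2L\,\alpha^{3/2}} .
\end{equation}
The positive half needs only growth bounds on $f$, and not the structure $(H_{p,\alpha})$ (Theorem \ref{thB}).

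Third, in the same setting and for $2/3<p<1$, the radius $R(T)$ of the largest $L^\infty$ ball around $y_e$ that can be stabilized satisfies
\begin{equation}\label{rad}
\log R(T)\sim\Big(\frac{\pi^2}{\gamma_p\alpha^3L^2T^2}\Big)^{1/(3p-2)}\qquad(T\to0),
\end{equation}
where $\gamma_p$ is defined by a scalar differential equation (Theorem \ref{thC}).

All three results reflect one mechanism. On $(0,\pi)$ each control value can remove one more mode, and no more than one. At time $t$ diffusion can thus supply the damping $(t/T)^2$, and $E=\log\|y\|$ behaves under the best control like a solution of
\begin{equation}\label{race}
E'=\alpha E^p-(t/T)^2 .
\end{equation}
Section 2 contains the two estimates that make this rigorous. To our knowledge, no critical growth or critical period of this kind has been identified before. Limits on the sampling period are known for uncertain scalar systems \cite{XG}, but here $f$ and the state are known exactly.

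Several of our tools are borrowed. The lower bound uses a convex weight in the manner of Agmon and Nirenberg \cite{AN}, cones and a scalar approximation of the nonlinearity as in the theory of inertial manifolds \cite{MS}, and bounds on boundary traces of eigenfunctions \cite{BH,HHHZ}. The slow variation of the logarithm is also exploited in \cite{N1,N2}. The upper bound uses Sturm's nodal method \cite{Ma}, the determinants of Karlin and McGregor \cite{KMc}, and the fixed point scheme of \cite{FZ}.

Section 2 deals with linear equations. Section 3 contains the statements and proofs of the three main theorems.

\section{Estimates for the linear equation}

\subsection{Notation and well-posedness}

We always assume that $f,f_y\in C(\bar\Omega\times\mathbb R)$ and $|f(x,y)|\le C(1+|y|)\log(e+|y|)$. The norms of $L^2(\Omega)$, $L^\infty(\Omega)$ and $L^2(\Gamma_1)$ are written $\|\cdot\|$, $\|\cdot\|_\infty$ and $|\cdot|_0$. Let $A=-\Delta$ with Dirichlet conditions, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $\phi_j$. Let $P_\mu$ be the orthogonal projection onto the modes with $\sqrt{\lambda_j}\le\mu$, and put
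$$
Q_\mu=I-P_\mu,\qquad \mathcal C_\mu=\{y\in L^2(\Omega):\|Q_\mu y\|\le\mu^{-3/4}\|y\|\},\qquad
b_j(u)=-\int_{\Gamma_1}u\,\frac{\partial\phi_j}{\partial n}.
$$
By \emph{the interval case} we mean $\Omega=(0,\pi)$, $\Gamma_1=\{0\}$, $\Gamma_2=\{\pi\}$. There $\lambda_j=j^2$, $\phi_j=\sqrt{2/\pi}\sin jx$ and $b_j(u)=\sqrt{2/\pi}\,ju$.

Let $y_0\in L^\infty(\Omega)$ and $u_k\in L^\infty(\Gamma_1)$. On each sampling interval, subtracting the bounded harmonic extension of the boundary value reduces (\ref{eq}) to a problem with homogeneous boundary conditions. This problem has a unique bounded mild solution, since comparison with $Y'=C(1+Y)\log(e+Y)$ excludes blow-up. Thus $y\in C([0,\infty);L^2(\Omega))$, $y$ is bounded on bounded time intervals, and $y_j=\langle y,\phi_j\rangle$ satisfies
\begin{equation}\label{modal}
y_j'=-\lambda_jy_j+b_j(u(t))+\langle f(\cdot,y),\phi_j\rangle .
\end{equation}

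We use the following estimate of Barnett and Hassell \cite{BH} (see also \cite[Theorem 8]{HHHZ}), which is obvious when $d=1$:
\begin{equation}\label{BH}
\sum_{|\sqrt{\lambda_j}-l|\le1}b_j(u)^2\le C_\Omega\, l^2|u|_0^2\qquad(l\ge1,\ u\in L^2(\Gamma_1)).
\end{equation}
We also need a reverse inequality. It is a variant of the completeness of boundary traces proved in \cite{HHHZ}, and we give a direct proof.

\begin{lemma}\label{lemW}
There are $W\ge1$ and $c_0>0$, depending only on $\Omega$, such that for every finite-dimensional subspace $\mathcal U\subset L^2(\Gamma_1)$ and all sufficiently large $\mu\in\mathbb N+\frac12$,
\begin{equation}\label{win}
\sum_{\mu<\sqrt{\lambda_j}\le\mu+W-1/2}b_j(u)^2\ge c_0\mu^2|u|_0^2\qquad(u\in\mathcal U).
\end{equation}
In the interval case one can take $W=1$, and we always do so.
\end{lemma}

\begin{proof}
In the interval case use the mode $j=\mu+\frac12$. In general, let $|u|_0=1$ and extend $u$ by zero to $\partial\Omega$. Choose $h\in C^\infty(\partial\Omega)$ with $\|h-u\|_{L^2(\partial\Omega)}\le\frac12$. Finitely many such $h$ suffice for the unit sphere of $\mathcal U$.

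In boundary normal coordinates $(r,x')$ put $\psi=\chi(r)\sin(\sigma r)h(x')$, where $\chi$ is a fixed cutoff equal to $1$ near $r=0$. Then $\psi\in D(A)$, $\|\psi\|\le C$, and $\|(A-\sigma^2)\psi\|\le C\sigma+C_h\le2C\sigma$ for large $\sigma$, with $C$ depending only on $\Omega$. Since $\partial\psi/\partial n=-\sigma h$,
$$
\sum_jb_j(u)\langle\psi,\phi_j\rangle=\sigma\int_{\partial\Omega}uh\ge\frac\sigma2 .
$$
By (\ref{BH}), the sum of $b_j(u)^2(\lambda_j-\sigma^2)^{-2}$ over $l\le|\sqrt{\lambda_j}-\sigma|<l+1$ is at most $Cl^{-2}$. By the Cauchy--Schwarz inequality, the modes with $|\sqrt{\lambda_j}-\sigma|\ge l_0$ contribute at most $Cl_0^{-1/2}\sigma$ to the displayed sum. Fix $l_0=l_0(\Omega)$ so that this is at most $\sigma/4$. The other modes contribute at least $\sigma/4$. As $\|\psi\|\le C$, we get (\ref{win}) with $\sigma=\mu+l_0$ and $W=2l_0+1$.
\end{proof}

\subsection{A lower bound valid for every control}

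The next theorem says that one control value, however large, raises the frequency of the state by at most $W$.

\begin{theorem}\label{thlow}
Let $\mathcal U\subset L^2(\Gamma_1)$ be finite-dimensional and let $\kappa>0$. There is $\mu_*$, independent of $T$, with the following property. Let
\begin{equation}\label{muT}
\mu\in\mathbb N+\tfrac12,\qquad\mu\ge\mu_*,\qquad\frac{4\log\mu}{\mu}\le T\le\sqrt\mu .
\end{equation}
Let $0<t_1\le T$, $u\in\mathcal U$, and $a\in L^\infty(0,t_1)$ with $a\ge(\mu+W+1)^2$. Suppose that $y\in C([0,t_1];L^2(\Omega))$ satisfies
\begin{equation}\label{pert}
y_j'=(a(t)-\lambda_j)y_j+b_j(u)+r_j(t),\qquad\sum_j\lambda_j^{-1/8}r_j(t)^2\le\kappa^2\|y(t)\|^2,
\end{equation}
and that $0\ne y(0)\in\mathcal C_\mu$. Then
\begin{equation}\label{grow}
\|y(t_1)\|\ge\frac1\mu\exp\Big(\int_0^{t_1}\big(a-(\mu+W)^2\big)\,dt\Big)\|y(0)\| .
\end{equation}
If $t_1=T$, then moreover $y(T)\in\mathcal C_{\mu+W}$.
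\end{theorem}

\begin{proof}
Constants depend only on $\Omega$ and $\kappa$, and $\mu$ is large. We normalize $\|y(0)\|=1$ and write $b_j=b_j(u)$, $\delta=\mu^{-3/4}$.

{\bf Step 1. A weighted estimate.} Put $g=\sqrt{\mu/T}$, so that $\mu^{1/4}\le g\le\mu$, and
$$
\nu(t)=\big(\mu+W-\tfrac12\big)^2+\tfrac12g^2t,\qquad\omega(t)=\exp\Big(-\int_0^t(a-\nu)\Big),\qquad z=\omega y .
$$
Then $\nu\le(\mu+W)^2-\mu/2$ on $[0,T]$, and $a-\nu\ge2\mu$. The equation for $z$ is
\begin{equation}\label{zj}
z_j'=(\nu-\lambda_j)z_j+\omega b_j+\omega r_j,\qquad\sum_j\lambda_j^{-1/8}(\omega r_j)^2\le\kappa^2\|z\|^2 .
\end{equation}
Let $\varrho_j$ be the distance from $\lambda_j$ to $[\nu(0),\nu(T)]$, and let $G(h)=1+(\mu h)^{-3/4}$. We claim that for $h>0$
\begin{equation}\label{ker}
\Big(\sum_jb_j^2e^{-\varrho_jh}\Big)^{1/2}\le C\mu\,G(h)|u|_0,\qquad
\sup_j\lambda_j^{1/16}e^{-\varrho_jh/2}\le C\mu^{1/8}G(h).
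\end{equation}
Indeed, the sum of $b_j^2$ over $l\le|\sqrt{\lambda_j}-\mu|<l+1$ is at most $C(\mu^2+l^2)|u|_0^2$, by (\ref{BH}). If $l\ge2W$, these modes have $\varrho_j\ge\max(\mu l/2,l^2/4)$. Hence the first sum is at most $C(\mu^2+\mu/h+h^{-3/2})|u|_0^2$, which gives the first bound. The second follows from $\lambda_j\le C\mu^2+\varrho_j$. We also note that
\begin{equation}\label{intG}
\int_0^\infty G(h)e^{-\xi h}\,dh\le C/\xi\qquad(0<\xi\le\mu).
\end{equation}

Fix $0\le t_0\le s\le t_1$. To compute $z_j(s)$, integrate (\ref{zj}) forward from $t_0$ if $\lambda_j\ge\nu(s)$, and backward from $t_1$ otherwise. In both cases the propagator from a time at distance $h$ from $s$ is at most $e^{-\varrho_jh-g^2h^2/4}\le e^{1-gh-\varrho_jh}$. Put
$$
Z=\|z(t_1)\|,\qquad S(t)=\mu|u|_0\,\omega(t)+\mu^{1/8}\|z(t)\| .
$$
Minkowski's inequality and (\ref{ker}) give
\begin{equation}\label{dich}
\begin{split}
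\|z(s)\|\le{}&Ce^{-g(s-t_0)}\|Q_\mu z(t_0)\|+Ce^{-g(t_1-s)}Z\\
&+C\int_{t_0}^{t_1}G(|s-t|)e^{-g|s-t|}S(t)\,dt .
\end{split}
\end{equation}

{\bf Step 2. Proof of (\ref{grow}).} Let $X=\int_0^{t_1}\|z\|\,dt$ and $\beta=|u|_0\int_0^{t_1}\omega\,dt$. Take $t_0=0$ in (\ref{dich}), integrate in $s$, and use (\ref{intG}):
\begin{equation}\label{X}
gX\le C(\delta+Z+\mu\beta+\mu^{1/8}X).
\end{equation}
For $\lambda_j\le\nu(0)$, put $e_j(t)=\exp(-\int_0^t(\nu-\lambda_j))\in(0,1]$. Then
\begin{equation}\label{id}
z_j(0)+b_j\int_0^{t_1}e_j\omega\,dt=e_j(t_1)z_j(t_1)-\int_0^{t_1}e_j\,\omega r_j\,dt .
\end{equation}
The $\ell^2$ norm of the right side over these $j$ is at most $Z+C\mu^{1/8}X$.

Consider first the modes that occur in (\ref{win}). They have $\nu-\lambda_j\le3W\mu$, so $e_j(t)\ge e^{-3W}$ for $t\le1/\mu$. Since $\omega(t+1/\mu)\le e^{-2}\omega(t)$, at least half of $\int_0^{t_1}\omega$ comes from $t\le1/\mu$. Also, the $\ell^2$ norm of $z_j(0)$ over these modes is at most $\delta$. So (\ref{win}) and (\ref{id}) give $\mu\beta\le C(\delta+Z+\mu^{1/8}X)$. Combining this with (\ref{X}) and $g\ge\mu^{1/4}$, we obtain
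\begin{equation}\label{Xb}
gX+\mu\beta\le C(\delta+Z).
\end{equation}

Next apply (\ref{id}) to the modes with $\sqrt{\lambda_j}\le\mu$, for which $\sum b_j^2\le C\mu^3|u|_0^2$. We get
$$
1-\delta\le\|P_\mu z(0)\|\le C\mu^{3/2}\beta+Z+C\mu^{1/8}X\le C\mu^{1/2}(\delta+Z).
$$
As $\mu^{1/2}\delta\to0$, it follows that $Z\ge c\mu^{-1/2}\ge\delta\ge1/\mu$. Since $\nu\le(\mu+W)^2$, this proves (\ref{grow}). It also turns (\ref{Xb}) into $gX+\mu\beta\le CZ$.

{\bf Step 3. The cone at time $T$.} Let $t_1=T$. Since $\omega$ decreases, $|u|_0\,\omega(1/\mu)\le\mu\beta\le CZ$. So for $t\ge T/4$ we have, by (\ref{muT}),
$$
\mu|u|_0\,\omega(t)\le C\mu e^{-\mu T/2}Z\le CZ .
$$
Choose $t_0\in[T/4,T/2]$ with $\|z(t_0)\|\le4X/T$. As $gT\ge1$, this is at most $CZ$. Let $Z_1=\max_{[t_0,T]}\|z\|$. By (\ref{dich}), $Z_1\le CZ+C(Z+\mu^{1/8}Z_1)/g$. Hence $Z_1\le CZ$, and $S\le C\mu^{1/8}Z$ on $[t_0,T]$.

The modes with $\sqrt{\lambda_j}>\mu+W$ have $\varrho_j\ge\mu/2$. Integrate them forward from $t_0$, and use $e^{-\varrho_jh}\le e^{-\mu h/4}e^{-\varrho_jh/2}$ together with (\ref{ker}) and (\ref{intG}):
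$$
\|Q_{\mu+W}z(T)\|\le e^{-\mu T/4}Z_1+C\mu^{1/8}Z\int_0^\infty G(h)e^{-\mu h/4}\,dh\le C\mu^{-7/8}Z .
$$
For large $\mu$ this is at most $(\mu+W)^{-3/4}Z$, as required.
\end{proof}

\subsection{A matching upper bound on the interval}

In the interval case consider, for a bounded measurable $V$,
\begin{equation}\label{lin}
\left\{\begin{array}{l}
w_t=w_{xx}+V(t,x)w,\qquad w(0)=w_0\in L^\infty(0,\pi),\\
w(t,0)=v_k\ \ (kT<t<(k+1)T),\qquad w(t,\pi)=0 .
\end{array}\right.
\end{equation}
By standard parabolic theory, $w$ is continuous for $t>0$, $0<x<\pi$. On each set $(kT,(k+1)T]\times[0,\pi]$ it is continuous with boundary values $v_k$ and $0$, and $w_t,w_{xx}$ are locally square integrable there. We shall use the comparison principle, and backward uniqueness under homogeneous boundary conditions \cite{LM}.

\begin{theorem}\label{thup}
Let $J\ge1$ and $m\ge\max(J,12)$ be integers with $mT\ge3\log m$, and put $K=J(m+1)$. Suppose that $|V|\le M$ and $V(t,x)\le a(t)$ on $(0,KT)\times(0,\pi)$, where $0\le a\in L^\infty(0,KT)$. Set $v_k=0$ whenever $m+1$ divides $k+1$. Then, for each $w_0$, the conditions
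\begin{equation}\label{mom}
\langle w(KT),\phi_j\rangle=0,\qquad1\le j\le Jm,
\end{equation}
determine the other $Jm$ values $v_k$, $k<K$, uniquely. For $0\le t\le KT$ the corresponding solution satisfies
\begin{equation}\label{up}
\|w(t)\|_\infty\le\exp\Big(\int_0^ta\,ds-\frac{t^3}{3T^2}+\mathcal E\Big)\|w_0\|_\infty,
\end{equation}
where $\mathcal E=3TK^3/J+2K^2+13J^2M\log K$.
\end{theorem}

\begin{proof}
Put $t_i=i(m+1)T$, $n_i=im+1$ and $\tau=3(\log m)/m\le T$. Thus $t_J=KT$, and the control vanishes on $(t_i-\tau,t_i)$ for $1\le i\le J$.

{\bf Step 1. Nodal cells.} In this step the $v_k$ are arbitrary, and either $w_0=0$ or $\operatorname{ess\,inf}w_0>0$. We call \emph{sources} the segments $(kT,(k+1)T)\times\{0\}$ with $v_k\ne0$, together with $\{0\}\times(0,\pi)$ if $w_0\ne0$. A \emph{$t$-cell} is a connected component of $\{w\ne0\}$ in $(0,t]\times(0,\pi)$. Near each point of a source, $w$ has a fixed strict sign. So each source that begins before time $t$ is \emph{attached} to exactly one $t$-cell, which contains a one-sided neighbourhood of each of its points with time less than $t$.

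For a cell $D$ let $w_D=w\mathbf 1_D$, and let $D(s)$ be its slice at time $s$. The function $w_D$ is bounded and continuous, so $s\mapsto\|w_D(s)\|$ is continuous. Its first weak derivatives are those of $w$ multiplied by $\mathbf 1_D$, as one sees by approximating $|w_D|$ by $(|w|-\epsilon)_+\mathbf 1_D$. On a sampling interval that carries no lateral source attached to $D$, we have $w_D(s)\in H^1_0(0,\pi)$. Multiply (\ref{lin}) by $w_D$ and use Poincar\'e's inequality on each component of $D(s)$. This gives, on such an interval,
\begin{equation}\label{en}
\frac12\frac d{ds}\|w_D\|^2\le\Big(a(s)-\frac{\pi^2}{|D(s)|^2}\Big)\|w_D\|^2,
\end{equation}
where the right side is $0$ if $D(s)$ is empty. We draw two consequences.

(a) \emph{Every $t$-cell is attached to a source.} Otherwise $\|w_D(s)\|\to0$ as $s\to0$, and (\ref{en}) gives $w_D=0$.

(b) \emph{If $x<x'<x''$ and $(t,x),(t,x'')$ lie in the same $t$-cell $D$, then $(t,x')$ lies in no other $t$-cell.} Join the first two points by a simple arc in $D$ that meets time $t$ only at its ends, and close it by an arc in $(t,\infty)\times(0,\pi)$. Another cell containing $(t,x')$ would lie inside this Jordan curve, contrary to (a).

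In particular, points at which $w(t,\cdot)$ takes alternating signs lie in distinct $t$-cells.

{\bf Step 2. The choice of the control.} If $w((k+1)T)=0$, then its boundary value $v_k$ is $0$, and $w(kT)=0$ by backward uniqueness. So $w(t_J)=0$ only if $w_0$ and all the $v_k$ vanish.

If $w(t_J)\ne0$ satisfies (\ref{mom}), it takes alternating signs at $Jm+1$ points. Otherwise its product with some function $\sin x\prod_{l=1}^n(\cos x-\cos\xi_l)$, $n<Jm$, would have one sign. This is impossible, since that function lies in the span of $\phi_1,\dots,\phi_{Jm}$.

When $w_0=0$ there are at most $Jm$ sources, so (\ref{mom}) and Step 1 force all $v_k=0$. Hence (\ref{mom}) is an invertible square linear system, and $w$ depends linearly on $w_0$. Writing $w_0=(w_0+2\|w_0\|_\infty)-2\|w_0\|_\infty$, we may assume $\operatorname{ess\,inf}w_0>0$, at the price of a factor $5$ in the final estimate.

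There are now at least $Jm+1$ distinct $t_J$-cells that reach time $t_J$, and at most $Jm+1$ sources. So there are exactly $Jm+1$ cells $D_0,\dots,D_{Jm}$. Each is attached to exactly one source, and each reaches time $t_J$. We number them in the chronological order of their sources.

By (a), the $t$-cells for $t\le t_J$ are the nonempty sets $D_l\cap\{s\le t\}$. By connectedness, $D_l(t)\ne\emptyset$ exactly when the source of $D_l$ begins before $t$. By (b), of any two nonempty slices at time $t$, one lies entirely to the left of the other, and $w(t,\cdot)$ has a zero between them. For $t_i-\tau\le t\le t_i$ there are exactly $n_i$ nonempty slices.

{\bf Step 3. No cell is much smaller than the solution.} We prove that, for $1\le i\le J$,
\begin{equation}\label{bal}
\|w(t_i)\|_\infty\le3\sqrt\pi\,16^{\,n_i-1}e^{2n_iM\tau}\min_{l<n_i}\|w_{D_l}(t_i-\tau)\| .
\end{equation}
Let $n\ge m$ and $\Sigma_n=\{0<x_1<\dots<x_n<\pi\}$. The functions $\Phi_{\mathbf k}=\det(\phi_{k_l}(x_j))$, $1\le k_1<\dots<k_n$, form an orthonormal basis of Dirichlet eigenfunctions of $\Sigma_n$, with eigenvalues $\sum k_l^2$. Up to sign, the first is
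$$
\Phi_n(\mathbf x)=(2/\pi)^{n/2}\prod_j\sin x_j\prod_{j<l}2|\cos x_j-\cos x_l| .
$$
If $\mathbf x'$ is obtained from $\mathbf x$ by deleting one coordinate, then
\begin{equation}\label{del}
\Phi_n(\mathbf x)\le4^{n-1}\Phi_{n-1}(\mathbf x').
\end{equation}

Let $\ell(\mathbf k)=\sum_l(k_l-l)$. By Weyl's character formula, $\Phi_{\mathbf k}/\Phi_n$ is, up to sign, the character of the irreducible representation of the compact symplectic group of rank $n$ with highest weight $(k_n-n,\dots,k_1-1)$. This representation occurs in $(\mathbb C^{2n})^{\otimes\ell(\mathbf k)}$; see \cite[\S\S17.3, 24.2]{FH}. A character is bounded by the dimension, so
$$
\sum_{\ell(\mathbf k)=\ell}\sup|\Phi_{\mathbf k}/\Phi_n|\le(2n)^\ell .
$$
Since $k_l-l$ is nondecreasing, Chebyshev's sum inequality gives $\sum(k_l^2-l^2)\ge2\sum l(k_l-l)\ge n\,\ell(\mathbf k)$. Moreover $n\tau\ge3\log n$, whence
$$
\sum_{\ell\ge1}(4n^2e^{-n\tau})^\ell\le\sum_{\ell\ge1}(4/n)^\ell\le\frac12 .
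$$
Therefore the Dirichlet heat kernel of $\Sigma_n$ at time $\tau$ lies between $\frac12$ and $\frac32$ times $e^{-\tau(1^2+\dots+n^2)}\Phi_n(\mathbf x)\Phi_n(\boldsymbol\xi)$.

Now let $h_1,\dots,h_n\ge0$ be nonzero bounded functions whose positivity sets are ordered from left to right. Let $\psi_l$ solve $\psi_t=\psi_{xx}+V\psi$ with zero boundary values and $\psi_l(t_i-\tau)=h_l$. Then $U(t,\mathbf x)=\det(\psi_l(t,x_j))$ solves
$$
U_t=\Delta U+\sum_jV(t,x_j)\,U\ \text{ in }\Sigma_n,\qquad U=0\ \text{ on }\partial\Sigma_n,
$$
with the nonnegative initial value $\prod_jh_j(x_j)$. By comparison with the heat equation,
\begin{equation}\label{det}
\frac12e^{-nM\tau}\le\frac{U(t_i,\mathbf x)}{e^{-\tau(1^2+\dots+n^2)}\,\Phi_n(\mathbf x)\int_{\Sigma_n}\Phi_n(\boldsymbol\xi)\prod_jh_j(\xi_j)\,d\boldsymbol\xi}\le\frac32e^{nM\tau}.
\end{equation}

Take $n=n_i$, and let the $h_l$ be the functions $|w_{D}(t_i-\tau)|$ for the $n$ cells present, in their spatial order. Then $w(t_i)=\sum_l\pm\psi_l(t_i)$. By Step 2 this function vanishes at the coordinates of some $\mathbf x'\in\Sigma_{n-1}$. Insert any other point $x\in(0,\pi)$ to form $\mathbf x\in\Sigma_n$, and fix $l$. Replacing $\psi_l$ by $w$ in the determinant changes at most its sign. Expanding, we find
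$$
U(t_i,\mathbf x)=|w(t_i,x)|\,U^{(l)}(t_i,\mathbf x'),
$$
where $U^{(l)}$ is the determinant of order $n-1\ge m$ formed without $\psi_l$. Apply (\ref{det}) to both determinants, and use (\ref{del}) in $\mathbf x$ and in $\boldsymbol\xi$. The result is $|w(t_i,x)|\le3\cdot16^{n-1}e^{2nM\tau}\|h_l\|_{L^1}$, which implies (\ref{bal}).

{\bf Step 4. Decay over one block.} The cells $D_l$ with $l<n_{i-1}$ have nonempty slices and satisfy (\ref{en}) throughout $(t_{i-1},t_i)$. Their slices have total length at most $\pi$. By Jensen's inequality, the mean of $\pi^2/|D_l(s)|^2$ over these cells is at least $n_{i-1}^2$. Hence the mean of $\log\|w_{D_l}(s)\|$ has derivative at most $a(s)-n_{i-1}^2$.

Integrate over $(t_{i-1},t_i-\tau)$, an interval of length at least $mT$. Then use (\ref{bal}), $n_i\le K$ and $\|w_{D_l}\|\le\sqrt\pi\|w\|_\infty$. We obtain
\begin{equation}\label{block}
\|w(t_i)\|_\infty\le\exp\Big(\int_{t_{i-1}}^{t_i}a\,ds-Tm^3(i-1)^2+K(3+2M\tau)\Big)\|w(t_{i-1})\|_\infty .
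\end{equation}

{\bf Step 5. The estimate inside a block.} Let $v_k\ne0$. For $t\ge kT$ write $w=w^1+v_kw^2$, where $w^1$ has zero boundary values, and $w^2$ starts from $0$ and has boundary values $1$ and $0$. At time $kT+\tau$, comparison with explicit solutions of the heat equation gives
$$
|w^1|\le e^{M\tau}\|w(kT)\|_\infty\operatorname{erf}\Big(\frac{\pi-x}{2\sqrt\tau}\Big)\le e^{M\tau}\|w(kT)\|_\infty\frac{\pi-x}{\sqrt{\pi\tau}},
$$
$$
w^2\ge\frac{e^{-M\tau}}{\sqrt{\pi\tau}}\int_x^{2\pi-x}e^{-\xi^2/(4\tau)}\,d\xi\ge e^{-M\tau-\pi^2/(4\tau)}\frac{\pi-x}{\sqrt{\pi\tau}} .
$$
At least two cells are present at that time, so $w$ has an interior zero. Thus $|v_k|\le e^{2M\tau+\pi^2/(4\tau)}\|w(kT)\|_\infty$.

On every sampling interval the maximum principle gives $\|w(t)\|_\infty\le e^{\int_{kT}^ta}\max(|v_k|,\|w(kT)\|_\infty)$. A block contains $m$ nonzero control values. Therefore, for $t_i\le t\le t_{i+1}$ and $0\le i<J$,
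\begin{equation}\label{inblock}
\|w(t)\|_\infty\le\exp\Big(\int_{t_i}^ta\,ds+6M\log m+m^2\Big)\|w(t_i)\|_\infty .
\end{equation}
For such $t$ we have $0\le t/T-m(i-1)_+\le2m+J\le3K/J$, and so
$$
Tm^3\sum_{l=1}^i(l-1)^2\ge\frac T3\big(m(i-1)_+\big)^3\ge\frac{t^3}{3T^2}-\frac{3TK^3}J .
$$
Finally,
$$
\log5+JK(3+2M\tau)+6M\log m+m^2\le2K^2+13J^2M\log K .
$$
Iterating (\ref{block}) and then applying (\ref{inblock}) proves (\ref{up}).
\end{proof}

\section{Stabilization of the nonlinear equation}

Throughout this section we write
$$
T_*(\alpha)=\frac{9\sqrt3}{2}\,\alpha^{-3/2},\qquad\text{so that}\qquad T_*(\alpha)^{-2}=\frac{4\alpha^3}{243}.
$$

\subsection{States that no sampled-data control can stabilize}

\begin{theorem}\label{thA}
Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, let $W$ be as in Lemma \ref{lemW}, and let $\mathcal U\subset L^\infty(\Gamma_1)$ be a finite-dimensional subspace. Assume $(H_{p,\alpha})$, and suppose that
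$$
\tfrac23<p\le1\ \text{ and }\ T>0,\qquad\text{or}\qquad p=\tfrac23\ \text{ and }\ T\ge WT_*(\alpha).
$$
Let $y_e$ be an equilibrium and $0\ne\varphi\in H^1_0(\Omega)\cap L^\infty(\Omega)$. Then for all sufficiently large $R$, and every control (\ref{zoh}) with values in $\mathcal U$, the solution of (\ref{eq}) with $y_0=y_e+R\varphi$ satisfies
$$
\|y(t)\|\ge\exp\big((2\alpha t/9)^3\big)\qquad(t\ge0).
$$
\end{theorem}

We first prove a comparison with (\ref{race}), which will be used again below.

\begin{lemma}\label{lemesc}
Assume $(H_{p,\alpha})$ with $0<p\le1$, and let $\mathcal U$ be as above. There is $\mu_*$, independent of $T$, such that the following holds whenever $\mu_0$ satisfies (\ref{muT}). Let $s_0=(\mu_0+W+1)T/W$, and let $E\in C^1([s_0,\infty))$ be positive, with
\begin{equation}\label{sub}
0\le E'(s)\le\alpha E(s)^p-(Ws/T)^2 .
\end{equation}
If $y_0\in\mathcal C_{\mu_0}\cap L^\infty(\Omega)$ and $\|y_0\|\ge\mu_0^2e^{E(s_0)}$, then $\|y(t)\|\ge e^{E(s_0+t)}$ for all $t\ge0$ and all controls (\ref{zoh}) with values in $\mathcal U$.
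\end{lemma}

\begin{proof}
{\bf Step 1. Reduction to (\ref{pert}).} Consider a time at which $N=\|y(t)\|\ge1$. Put
$$
a(t)=\alpha\log^p(e+N),\qquad r=f(x,y)-a(t)y,\qquad\zeta=|y|/N .
$$
The function $\xi^p$ is $1$-Lipschitz on $[1,\infty)$, so $|\log^p(e+|y|)-\log^p(e+N)|\le|\log\zeta|$. By Sobolev's embedding and duality, there is $\vartheta\in(1,2)$ such that $A^{-1/16}$ is bounded from $L^\vartheta(\Omega)$ to $L^2(\Omega)$. By $(H_{p,\alpha})$,
$$
|r|\le C(1+|y|)+\alpha N\zeta|\log\zeta|\le CN(1+\zeta^{2/\vartheta}).
$$
Since $\|\zeta\|=1$, we get $\|A^{-1/16}r\|\le\kappa N$, with $\kappa$ depending only on $f$ and $\Omega$. Thus (\ref{modal}) has the form (\ref{pert}) as long as $\|y\|\ge1$. We take $\mu_*\ge W+3$ from Theorem \ref{thlow} for this $\kappa$.

{\bf Step 2. Induction.} The number $W$ constructed in Lemma \ref{lemW} is an integer, so all $\mu_k=\mu_0+kW$ satisfy (\ref{muT}). We show that
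$$
y(kT)\in\mathcal C_{\mu_k},\qquad\|y(kT)\|\ge\mu_k^2e^{E(s_0+kT)} .
$$
Suppose this holds for $k$. Let $t^*\in(kT,(k+1)T]$ be maximal with $\|y(t)\|\ge e^{E(s_0+t)}$ on $[kT,t^*]$. On that interval (\ref{sub}) gives
$$
a(t)\ge\alpha E(s_0+t)^p\ge E'(s_0+t)+(\mu_k+W+1)^2 .
$$
Hence Theorem \ref{thlow} applies, and
$$
\|y(t^*)\|\ge\mu_k\,e^{2\mu_k(t^*-kT)}\,e^{E(s_0+t^*)}>e^{E(s_0+t^*)} .
$$
By continuity, $t^*=(k+1)T$. We have $\mu_ke^{2\mu_kT}\ge\mu_k^9\ge\mu_{k+1}^2$, and $y(t^*)\in\mathcal C_{\mu_{k+1}}$ by the same theorem. This completes the induction and proves the bound at all intermediate times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
Take $E(s)=(2\alpha s/9)^3$. Then $\alpha E^{2/3}-E'=s^2/T_*(\alpha)^2$. So (\ref{sub}) holds for all $s>0$ if $p=\frac23$ and $T\ge WT_*(\alpha)$. If $p>\frac23$, it holds for all large $s$, whatever $T$ is.

Choose $\mu_0$ so large that (\ref{muT}) holds, that (\ref{sub}) holds for $s\ge s_0$, and that
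$$
\|Q_{\mu_0}\varphi\|\le\mu_0^{-1}\|\nabla\varphi\|\le\tfrac12\mu_0^{-3/4}\|\varphi\| .
$$
Then $y_e+R\varphi$ satisfies the hypotheses of Lemma \ref{lemesc} for all large $R$.
\end{proof}

\subsection{Global stabilization on the interval}

From now on we are in the interval case.

\begin{definition}
The equilibrium $y_e$ is globally stabilizable with period $T$ if for every $\rho>0$ there is a map $F:L^\infty(0,\pi)\to\mathbb R$ with the following property. For every $R>0$ there is $C_R$ such that the solutions of (\ref{eq}), (\ref{zoh}) with $u_k=F(y(kT))$ and $\|y_0-y_e\|_\infty\le R$ satisfy
$$
\|y(t)-y_e\|_\infty\le C_Re^{-\rho t}\|y_0-y_e\|_\infty\qquad(t\ge0).
$$
\end{definition}

For the positive results we only assume, for some $q<1$ and $\alpha>0$,
$$
(G_{p,\alpha})\qquad|f(x,y)|\le C(1+|y|)\log^q(e+|y|),\qquad\limsup_{|y|\to\infty}\,\max_x\frac{f(x,y)}{y\log^p|y|}\le\alpha .
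$$

\begin{theorem}\label{thB}
Let $y_e$ be an equilibrium in the interval case.

{\rm(i)} If $(G_{2/3,\alpha})$ holds and $T<T_*(\alpha)$, then $y_e$ is globally stabilizable with period $T$.

{\rm(ii)} If $(H_{p,\alpha})$ holds with $0<p\le1$, then $y_e$ is globally stabilizable with period $T$ if and only if $p<\frac23$, or $p=\frac23$ and $T<T_*(\alpha)$. In all other cases some initial states give unbounded solutions under every control (\ref{zoh}).
\end{theorem}

We begin with the scalar equation (\ref{race}). For $\frac23\le p<1$, let $\gamma_p$ be the supremum of those $\gamma>0$ for which the solution of
\begin{equation}\label{ode}
\eta'=\eta^p-\gamma s^2,\qquad\eta(0)=1,
\end{equation}
stays positive for all $s\ge0$. By comparison, it stays positive for every $\gamma<\gamma_p$. Such a solution is nondecreasing. Indeed, once $\eta'<0$ we have $\eta''=p\eta^{p-1}\eta'-2\gamma s<0$, and $\eta$ reaches zero. We claim that
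\begin{equation}\label{gam}
\tfrac4{243}\le\gamma_p\le\tfrac12,\qquad\gamma_{2/3}=\tfrac4{243}.
\end{equation}
For $\gamma\le\frac4{243}$, the function $(1+2s/9)^3$ is a subsolution, which gives the lower bound. A solution that stays positive satisfies $\eta\ge1$, hence $(e^{-s}\eta)'\le-\gamma s^2e^{-s}$, hence $2\gamma\le1$. For $p=\frac23$, the function $c=\eta/s^3$ satisfies $sc'=c^{2/3}-3c-\gamma\le\frac4{243}-\gamma$, so it reaches zero if $\gamma>\frac4{243}$. This proves (\ref{gam}).

The link with (\ref{race}) is a change of scale. If $\Lambda>0$ and
\begin{equation}\label{scale}
\gamma\alpha^3T^2\Lambda^{3p-2}=1,\qquad\theta=\Lambda^{1-p}/\alpha,
\end{equation}
then $\eta'=\eta^p-\gamma s^2$ is equivalent to (\ref{race}) for $E(t)=\Lambda\eta(t/\theta)$. Moreover
\begin{equation}\label{scale2}
\theta/T=\sqrt{\gamma\alpha}\,\Lambda^{p/2},\qquad\theta^3/T^2=\gamma\Lambda .
\end{equation}

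\begin{lemma}\label{lemst}
Let $\frac23\le p<1$ and $\gamma>\gamma_p$, and assume $(G_{p,\alpha_0})$ for some $\alpha_0<\alpha$. There are $C,\Lambda_0>0$ such that the following holds if $\Lambda\ge\Lambda_0$ and $T$ satisfy (\ref{scale}). For every $y_0$ with $\|y_0-y_e\|_\infty\le e^\Lambda$ there is a control (\ref{zoh}) with
$$
\|y(t)-y_e\|_\infty\le\exp\big(C\Lambda-\Lambda^pt/C\big)\|y_0-y_e\|_\infty\qquad(t\ge0).
$$
\end{lemma}

\begin{proof}
{\bf Step 1. The parameters.} The solution of (\ref{ode}) reaches zero. By continuous dependence, there is $\varepsilon>0$ such that the solution $\eta$ of the same equation with $\eta(0)=1+\varepsilon$ reaches $\frac14$. Let $s_*$ be the first time it does so. Put $E(t)=\Lambda\eta(t/\theta)$ and $a=\alpha E^p$ on $[0,s_*\theta]$. There $\Lambda/4\le E\le C\Lambda$, and
\begin{equation}\label{intE}
\int_0^ta\,ds-\frac{t^3}{3T^2}=E(t)-(1+\varepsilon)\Lambda .
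\end{equation}
Fix an integer $J\ge6\gamma s_*^3/\varepsilon$. Let $m$ be the largest integer with $K=J(m+1)\le s_*\theta/T$. By (\ref{scale2}), as $\Lambda\to\infty$ both $m$ and $K$ are of order $\Lambda^{p/2}$, and $mT$ is of order $\Lambda^{1-p}$. Also $KT/\theta\to s_*$ and $TK^3\le\gamma s_*^3\Lambda$. So for large $\Lambda$ the conditions on $m$ in Theorem \ref{thup} hold, and $E(KT)\le\Lambda/2$.

{\bf Step 2. A fixed point.} Let $H(x,w)=\int_0^1f_y(x,y_e(x)+\xi w)\,d\xi$. Then $y=y_e+w$ solves (\ref{eq}) exactly when $w$ solves (\ref{lin}) with $V=H(x,w)$, $v_k=u_k-y_e(0)$ and $w_0=y_0-y_e$. Let
$$
\mathcal K=\{\zeta\in L^2((0,KT)\times(0,\pi)):|\zeta(t,x)|\le e^{E(t)}\text{ a.e.}\}.
$$
Since $wH(x,w)=f(x,y_e+w)-f(x,y_e)$, hypothesis $(G_{p,\alpha_0})$ gives, for large $\Lambda$ and all $\zeta\in\mathcal K$,
$$
H(x,\zeta(t,x))\le a(t),\qquad|H(x,\zeta(t,x))|\le M:=C\Lambda^q .
$$
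Let $w_\zeta$ be the controlled solution given by Theorem \ref{thup} for $V=H(x,\zeta)$. As $p,q<1$, we have $\mathcal E\le\varepsilon\Lambda/2+o(\Lambda)\le\varepsilon\Lambda$. By (\ref{up}) and (\ref{intE}),
\begin{equation}\label{wE}
\|w_\zeta(t)\|_\infty\le e^{E(t)-\Lambda}\|w_0\|_\infty\le e^{E(t)} .
\end{equation}
So $\zeta\mapsto w_\zeta$ maps the closed bounded convex set $\mathcal K$ into itself.

This map is continuous. If $\zeta_l\to\zeta$ in $L^2$, the potentials converge in $L^2$ and are uniformly bounded, so solutions of (\ref{lin}) with fixed data converge in $C([0,KT];L^2)$. Hence the coefficients of the invertible system (\ref{mom}) converge, and so do its solutions.

Its range is relatively compact. Indeed, $w_\zeta$ is the sum of two terms. One solves the heat equation with initial value $w_0$ and with boundary values in a bounded subset of $\mathbb R^K$. The other is a Duhamel term whose source $Vw_\zeta$ is uniformly bounded, so it is bounded in $H^1$.

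Schauder's theorem gives a fixed point, which is a controlled solution of the nonlinear equation. By (\ref{wE}), $\|w(t)\|_\infty\le e^{C\Lambda}\|w_0\|_\infty$ on $[0,KT]$, and $\|w(KT)\|_\infty\le e^{-\Lambda/2}\|w_0\|_\infty$. We repeat the construction from $w(KT)$, and so on. Since $KT\le s_*\Lambda^{1-p}/\alpha$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
{\bf Step 1. From controls to a feedback.} Given $\rho>0$, let
$$
\mathcal J(y_0)=\inf_u\ \sup_{t\ge0}\ e^{2\rho t}\|y(t)-y_e\|_\infty,
$$
the infimum being over all controls (\ref{zoh}). Note that $\mathcal J(y_0)\ge\|y_0-y_e\|_\infty$. If $0<\mathcal J(y_0)<\infty$, select a control for which the supremum is at most $e^{\rho T}\mathcal J(y_0)$, and let $F(y_0)$ be its first value. Otherwise put $F(y_0)=y_e(0)$.

Let $\mathcal J(y_0)<\infty$. In closed loop we have $\|y(t)-y_e\|_\infty\le e^{\rho T}\mathcal J(y_0)$ on $[0,T]$. The remaining values of the selected control show that $\mathcal J(y(T))\le e^{-\rho T}\mathcal J(y_0)$. By induction,
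\begin{equation}\label{fb}
\|y(t)-y_e\|_\infty\le e^{2\rho T}e^{-\rho t}\mathcal J(y_0)\qquad(t\ge0).
\end{equation}

{\bf Step 2. Proof of (i).} Choose $\alpha'>\alpha$ with $T<T_*(\alpha')$, and put $\gamma=(\alpha'^3T^2)^{-1}$. By (\ref{gam}), $\gamma>\gamma_{2/3}$. For $p=\frac23$, and with $\alpha'$ in place of $\alpha$, the first relation in (\ref{scale}) holds for every $\Lambda$. Given $\rho$ and $R$, apply Lemma \ref{lemst} with $\Lambda$ so large that $e^\Lambda\ge R$ and $\Lambda^{2/3}/C\ge2\rho$. Then $\mathcal J(y_0)\le e^{C\Lambda}\|y_0-y_e\|_\infty$ on the ball of radius $R$. As $F$ does not depend on $R$, (\ref{fb}) proves (i).

{\bf Step 3. Proof of (ii).} If $p<\frac23$, then $(H_{p,\alpha})$ implies $(G_{2/3,\alpha'})$ for every $\alpha'>0$, so (i) applies for every $T$. If $p=\frac23$, it implies $(G_{2/3,\alpha})$. All remaining cases are covered by Theorem \ref{thA} with $W=1$.
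\end{proof}

\subsection{The largest stabilizable ball}

For $p>\frac23$ we can measure how far a local theorem can be extended. Let $R(T)$ be the supremum of those $R\ge0$ for which every $y_0$ with $\|y_0-y_e\|_\infty\le R$ admits a control (\ref{zoh}) with $\|y(t)-y_e\|\to0$ as $t\to\infty$.

\begin{theorem}\label{thC}
In the interval case, assume $(H_{p,\alpha})$ with $\frac23<p<1$. Then
$$
\log R(T)\sim(\gamma_p\alpha^3T^2)^{-1/(3p-2)}\qquad(T\to0).
$$
The same asymptotics hold if one requires a single feedback to stabilize the ball exponentially, and also if one only requires the controlled solutions to remain bounded.
\end{theorem}

\begin{proof}
{\bf Step 1. The lower bound.} Let $\gamma>\gamma_p$ and $\alpha'>\alpha$, and put $\Lambda=(\gamma\alpha'^3T^2)^{-1/(3p-2)}$. For small $T$, Lemma \ref{lemst} applies with $\alpha'$ in place of $\alpha$. Together with (\ref{fb}), for $\rho=\Lambda^p/(2C)$, it gives a feedback that stabilizes the ball of radius $e^\Lambda$ exponentially. Now let $\gamma\downarrow\gamma_p$ and $\alpha'\downarrow\alpha$.

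{\bf Step 2. The upper bound.} Let $0<\gamma<\gamma_p$, and define $\Lambda$ and $\theta$ by (\ref{scale}). Both grow like positive powers of $1/T$. Let $\eta$ solve (\ref{ode}). Then $E(s)=\Lambda\eta(s/\theta)$ is positive and satisfies (\ref{sub}) with $W=1$.

Choose $\mu_0\in\mathbb N+\frac12$ within distance $1$ of $\sqrt\theta/T$. For small $T$ it satisfies (\ref{muT}), and $s_0=(\mu_0+2)T=o(\theta)$. Put $R=2\mu_0^2e^{E(s_0)}$ and $y_0=y_e+R\sin x$. Then $\log R=(1+o(1))\Lambda$. For small $T$ we have $\|y_0\|\ge R/2$ and
$$
\|Q_{\mu_0}y_0\|\le\|y_e\|\le\mu_0^{-3/4}\|y_0\| .
$$
By Lemma \ref{lemesc}, $\|y(t)\|\ge e^{E(s_0+t)}$ under every control. This tends to infinity, since (\ref{sub}) gives $\alpha E(s)^p\ge(s/T)^2$. Letting $\gamma\uparrow\gamma_p$ completes the proof.
\end{proof}

\begin{remark}
Rescaling $(0,L)$ to $(0,\pi)$ replaces $\alpha$ by $\alpha L^2/\pi^2$ and $T$ by $\pi^2T/L^2$. This turns Theorems \ref{thB} and \ref{thC} into (\ref{thr}) and (\ref{rad}).
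\end{remark}

\begin{remark}
The feedback in Theorem \ref{thB} is obtained by a selection. Unlike the local feedback of \cite{Liu}, it is not explicit, and we do not claim that it is continuous. The closed loop is nevertheless well posed, because $F$ is evaluated only at the sampling instants. For $d\ge2$ we prove only the obstruction, and only for finitely many actuators; we do not claim that $2/3$ is the sharp exponent there.
\end{remark}

\end{document}
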